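# Tight bounds on the precision for rounding an approximate Fisher market equilibrium under spending caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Imai gave a scaling algorithm for ε-approximate equilibria of Fisher markets in which the money a buyer may spend on a good is capped. They asked how small ε must be before the solution yields an optimal one. We answer this for the usual rounding, which keeps the tight edges and rebalances the money. Let all data be integral, let the utilities be at most $U\ge3$, and let $k$ be the smaller of the numbers of buyers and goods. The worst-case bound is $(U-1)^{-k}$, up to a factor polynomial in $U$, the total money and the number of buyers and goods. For utilities from any fixed finite set $S$, the bound is $\beta(S)^{-k}$ in the same sense, and we give a formula for $\beta(S)$. Recovering a price from its numerical approximation alone needs the square of these bounds.

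## 1. Introduction

In Fisher's market model, buyers with fixed amounts of money purchase divisible goods, and one looks for prices at which the market clears. Many algorithms first approach these prices and then round to them. Their cost depends on how close they must come.

For linear utilities at most $U$ and a set $G$ of goods, Devanur, Papadimitriou, Saberi and Vazirani [2] bounded the denominators of the prices by $|G|U^{|G|}$. With $n$ buyers and goods in total, Orlin's weakly polynomial algorithm [3] scales down to a precision of about $U^{-n}$ and then solves for the prices on a forest of tight edges. Nguyen and Imai [1] adapted Orlin's scaling to markets with spending caps. They obtained an ε-approximate solution in $O(\log(n/\epsilon))$ phases and left open the value of ε that gives an optimal solution. Their model is a case of spending constraint utilities, which Vazirani [4] solved exactly in polynomial time. Végh [6] and Wang [7] later gave strongly polynomial algorithms.

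The standard denominator argument extends to caps. It gives a sufficient precision of about $U^{-k}$, where $k$ is the smaller of the numbers of buyers and goods. We know of no earlier work that determines the true bound. The obvious example, a long chain of geometrically decreasing prices, does not work: when the money is small and integral, all prices lie within a polynomial factor of each other.

In this paper we show that the true bound is $(U-1)^{-k}$, up to a polynomial factor, for every $U\ge3$. For the lower bound we construct a market with an edge that carries money in every equilibrium, but which every approximate solution rejects in every phase until this precision is reached.

We also determine the bound for each fixed finite set $S$ of positive integer utilities. For a prime $\pi$ and a positive rational $s$, let $\ell_\pi(s)$ be $\ln\pi$ times the exponent of $\pi$ in $s$. Define

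$$\ln\beta(S)=\max_{a<b<c\text{ in }S}\ \sum_\pi\max\{0,\ \ell_\pi(b)-\theta\ell_\pi(a)-(1-\theta)\ell_\pi(c)\},$$

where $\theta$ is given by $b=a^\theta c^{1-\theta}$. Put $\beta(S)=1$ if $|S|\le2$. The bound is then $\beta(S)^{-k}$, up to a polynomial whose degree depends on $S$. For example, the sets $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,6\}$ give $\beta=2$, $\beta=1$ and $\beta\approx1.53$.

Finally, we show that rounding each price on its own, as continued fractions do, needs asymptotically twice as many bits. All our lower bounds concern precision. They do not bound the running time of algorithms that skip phases, as the strongly polynomial ones do.

### 1.1 Description of the model

There are a set $B$ of buyers and a set $G$ of goods, with one unit of each good. Buyer $i$ has money $e_i$. Certain pairs $(i,j)$ are *edges*, and each edge has a utility $U_{ij}$ and a *cap* $t_{ij}$, called a budget in [1]. All these numbers are positive integers. Spending $x_{ij}$ on an edge at price $p_j$ gives utility $U_{ij}\min(x_{ij},t_{ij})/p_j$. Nothing is spent on other pairs.

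We assume that every good has an edge and that $\sum_jt_{ij}\ge e_i$ for every buyer. An edge is *uncapped* if $t_{ij}>e_i$. A market is *linear* if all its edges are uncapped.

Let $m$ be the number of edges, and let $U\ge2$ be an integer upper bound on the utilities. We write

$$n=|B|+|G|,\qquad k=\min(|B|,|G|),\qquad E=\sum_ie_i,\qquad \Lambda=2nUE,$$

and $p(X)=\sum_{j}p_j$, summed over the goods in $X$.

### 1.2 Description of approximate solutions and their rounding

Consider prices $p>0$ and, for each buyer $i$, a threshold $\alpha_i$ equal to the *bang-per-buck* $U_{ij}/p_j$ of one of her edges. An edge is *forced*, *flexible* or *undesirable* if its bang-per-buck is respectively above, equal to or below $\alpha_i$. For $\Delta\ge0$, the triple $(p,\alpha,x)$ is a *Δ-solution* if:

1. $0\le e_i-\sum_jx_{ij}\le\Delta$ for every buyer;
2. $0\le\sum_ix_{ij}-p_j\le\Delta$ for every good;
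3. $0\le x_{ij}\le t_{ij}+\Delta$ for every edge;
4. $x_{ij}\ge t_{ij}$ on forced edges, and $x_{ij}=0$ on undesirable edges.

Note that $p(G)\le E$ and that an uncapped edge is never forced. A 0-solution is an *equilibrium*. Equilibria exist and their prices are unique [4, 5].

As in [1], a Δ-solution with $\Delta>0$ is *Δ-optimal* if every $x_{ij}$ is a multiple of Δ and every buyer keeps less than Δ. It is *ε-approximate* if moreover $\Delta<\epsilon\,p(G)$. The phases of [1] compute Δ-optimal solutions for the *scaling values* $\Delta=e_{max}/2^h$, $h=0,1,\dots$, where $e_{max}=\max_ie_i$.

The rounding is the one behind Orlin's basic solutions [3]; see also [6]. Let $C$ be a connected component of the graph on $B\cup G$ formed by the flexible edges. It contains at least one good. Let $E_C$ be the money of its buyers, minus the caps of the forced edges at its buyers, plus the caps of the forced edges at its goods. Put

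$$\hat p_j=p_j\,E_C/p(C)\qquad(j\in C).$$

The solution is *resolved* if $\hat p$ is the vector of equilibrium prices. An equilibrium allocation then follows from one flow computation.

A market *hides an edge down to δ* if some edge carries money in every equilibrium and yet, for every scaling value $\Delta>\delta$, every Δ-optimal solution makes that edge undesirable and is not resolved. Such a market also defeats any other rounding that uses only the flexible and forced edges.

## 2. The bound on ε

### 2.1 Overview of the argument

Within a component, price ratios are products of ratios of utilities. We first bound their common denominator, using the fact that prices cannot drift far. We then show that the rounding succeeds once Δ is small compared with the reciprocals of these denominators.

For the lower bound we build a tree of buyers and goods whose prices add up to slightly less than an integer. Since money is integral, a tiny surplus remains, and in equilibrium part of it leaves through one edge. In a Δ-optimal solution, caps are rounded up to multiples of Δ. We use this excess to make the good at the end of that edge too expensive.

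### 2.2 Denominators within a component

**Lemma 1.** *In a Δ-solution with $\Delta\le1/(4n)$, every price lies in $[1/(2nU),E]$.*

*Proof.* Buyer $i$ pays at least $3/(4n)$ for some good, whose price is therefore at least $1/(2n)$. Hence $\alpha_i\le2nU$. Now take any edge $(i,j)$. If it is forced, then $p_j\ge1-\Delta$. Otherwise $p_j\ge U_{ij}/\alpha_i\ge1/(2nU)$. The upper bound follows from $p(G)\le E$. □

Fix a component $C$, let $k_C=\min(|B\cap C|,|G\cap C|)$, and let $j_0$ be a cheapest good of $C$. Root a spanning tree of $C$ at $j_0$. Call a buyer *inner* if she has a child. There are at most $k_C$ inner buyers.

Let $q_i$ be the utility of buyer $i$ for her parent. For each good $j\in C$,

$$p_j/p_{j_0}=\prod_i s_i/q_i,\tag{1}$$

where $i$ runs over the buyers on the path from $j_0$ to $j$, and $s_i$ is her utility for the next good on that path. Let $L_C$ be the least common denominator of these ratios.

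**Lemma 2.** $L_C\le(U-1)^{k_C}$.

*Proof.* Put $\mu_\pi=\ell_\pi(U)/\ln U$, so that $\mu_\pi\ge0$ and $\sum_\pi\mu_\pi=1$. For an integer $1\le s\le U$, define

$$F_\pi(s)=\ell_\pi(s)+\mu_\pi\ln\frac{U-1}{s}.$$

If $s<U$, both terms are nonnegative. Also $F_\pi(U)=\mu_\pi\ln(U-1)\ge0$. For every $s$ we have $\sum_\pi F_\pi(s)=\ln(U-1)$.

Since $p_j\ge p_{j_0}$, equation (1) gives

$$\ell_\pi(p_{j_0}/p_j)\le\ell_\pi(p_{j_0}/p_j)+\mu_\pi\ln(p_j/p_{j_0})=\sum_{i\text{ on the path}}\bigl(F_\pi(q_i)-F_\pi(s_i)\bigr)\le\sum_{i\text{ inner}}F_\pi(q_i).$$

The maximum of the left side over $j$ is $\ell_\pi(L_C)$. Summing over $\pi$ gives $\ln L_C\le k_C\ln(U-1)$. □

Whenever a set $S$ is fixed, we take $U=\max(2,\max S)$, write $\beta=\beta(S)$, and let implied constants depend on $S$.

**Lemma 3.** *If all utilities lie in a fixed set $S$ and $\Delta\le1/(4n)$, then $L_C\le\Lambda^{O(1)}\beta^{k_C}$.*

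*Proof.* The case $|S|=1$ is trivial. For $\xi\in\mathbb R^S$ put

$$H(\xi)=\sum_\pi\max\Bigl\{0,\sum_s\xi_s\ell_\pi(s)\Bigr\}.$$

This function is subadditive and positively homogeneous, and $H(\xi)-H(-\xi)=\sum_s\xi_s\ln s$. For integral $\xi$, the denominator of $\prod_s s^{\xi_s}$ is $\exp H(-\xi)$.

Let $V$ be the subspace defined by $\sum_s\xi_s=0$ and $\sum_s\xi_s\ln s=0$. The vectors $(1,\ln s)$ are pairwise independent. So the nonzero vectors of minimal support in $V$ are the multiples of those with entries $-\theta,\,1,\,-(1-\theta)$ at a triple $a<b<c$. These have $\ell_1$-norm 2. On each of them and on its negative, $H$ is at most $\ln\beta$. Every vector of a subspace is a sum of vectors of minimal support whose nonzero entries agree with it in sign [9]. Therefore

$$H(\xi)\le\tfrac12\|\xi\|_1\ln\beta\qquad(\xi\in V).$$

Consider a flexible path that joins two goods through $d$ buyers. The ratio of their prices is $\prod_s s^{\xi_s}$ with $\sum_s\xi_s=0$ and $\|\xi\|_1\le2d$. By Lemma 1, $|\sum_s\xi_s\ln s|\le\ln\Lambda$. Changing two coordinates by opposite amounts of size $O(\ln\Lambda)$ moves $\xi$ into $V$. Hence the ratio has denominator at most $\Lambda^{O(1)}\beta^d$.

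Let $f$ be the number of primes that divide a member of $S$. For each of them, choose a good $j$ that maximizes $\ell_\pi(p_{j_0}/p_j)$. Then $L_C$ is the least common denominator of the ratios (1) of the chosen goods.

Join each good other than $j_0$ by an arc to its grandparent. In the resulting tree, let $T$ be the union of the paths from $j_0$ to the chosen goods. It has at most $f$ leaves other than the root. Each arc passes through an inner buyer, and arcs through the same buyer share their upper end. Thus $T$ has at most $k_C+f$ arcs.

Cut $T$ at its branch points and at the chosen goods. This gives at most $2f$ paths, which we direct away from the root. The ratio (1) of a chosen good is the product of the ratios of some of these paths. So $L_C$ divides the product of their denominators, which is at most $\Lambda^{O(f)}\beta^{k_C+f}$. □

### 2.3 From a Δ-solution to an equilibrium

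For $j\in C$ let $w_j=L_Cp_j/p_{j_0}$, a positive integer, and let $W_C=\sum_{j\in C}w_j$. Then

$$\hat p_j=E_Cw_j/W_C,\qquad\text{and}\qquad W_C\le\Lambda L_C\ \text{ if }\Delta\le1/(4n).\tag{2}$$

Let $W$ be the largest of the numbers $W_C$ and the products $W_CW_{C'}$ with $C\ne C'$.

**Lemma 4.** *A Δ-solution with $(m+n)\Delta\Lambda W<1$ is resolved.*

*Proof.* Put $\eta=(m+n)\Delta$. The hypothesis gives $\Delta\le1/(4n)$, $\eta<1/(2nU)$ and $3\eta<1/(UEW)$.

Summing conditions 1–4 over a component gives $|p(C)-E_C|\le\eta$. Since $E_C$ is an integer, Lemma 1 yields $1\le E_C\le E$. So $\nu_C=p(C)/E_C$ lies in $[1-\eta,1+\eta]$. We have $\hat p_j=p_j/\nu_C$ for $j\in C$, and we put $\hat\alpha_i=\nu_C\alpha_i$ for $i\in C$.

We first show that no edge crosses its threshold. For $i\in C$ and $j\in C'$, let $\rho=U_{ij}/(\alpha_ip_j)$ and $\hat\rho=U_{ij}/(\hat\alpha_i\hat p_j)$. If $C=C'$, these are equal. Otherwise $\hat\rho/\rho=\nu_{C'}/\nu_C$ lies in $[1-3\eta,1+3\eta]$. Taking a flexible edge $(i,j')$, we also have

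$$\hat\rho=\frac{U_{ij}\,E_C\,w_{j'}\,W_{C'}}{U_{ij'}\,E_{C'}\,w_j\,W_C}.$$

The denominator is at most $UEW$, so either $\hat\rho=1$ or $|\hat\rho-1|>3\eta$. Hence $\rho>1$ implies $\hat\rho\ge1$, and $\rho<1$ implies $\hat\rho\le1$.

It remains to find the spending. Put $t_{ij}$ on the forced edges and 0 on the undesirable ones. In $C$, give buyer $i$ the supply $e_i$ and good $j$ the demand $\hat p_j$, each reduced by the caps of its forced edges. The totals agree by the definition of $E_C$.

By Gale's theorem [10], the flexible edges can carry these supplies to these demands within their caps unless some $Z\subseteq C$ has positive *excess*. The excess is the supply of $Z$, minus its demand, minus the caps of the flexible edges from its buyers to goods outside it. Conditions 1–4 show that the excess is at most $\eta$ when computed with $p$ in place of $\hat p$. Since $\sum_{j\in C}|\hat p_j-p_j|\le\eta$, the true excess is at most $2\eta<1/W_C$. By (2) it is a multiple of $1/W_C$, so it is not positive. The resulting spending forms an equilibrium with $\hat p$ and $\hat\alpha$. □

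### 2.4 Blocks with a small surplus

A *block with surplus $y\ge0$* is a linear market whose graph is a tree, together with reference prices $r>0$, a spending $x^0\ge0$ and a good $g_0$, such that:

- each buyer's utilities are proportional to the reference prices of her goods;
- $g_0$ is a leaf and $r_{g_0}=4$;
- $x^0$ spends all the money, pays $4+y$ for $g_0$, and pays $r_j$ for every other good $j$;
- $x^0_{ij}\ge1$ on every edge whose good is not a leaf.

In a tree, the amounts spent and received at the vertices determine the amount on every edge. It is the net amount on one side of that edge.

The next proof uses the carrying procedure familiar from number systems with a rational base [8].

**Lemma 5.** *Let $q_i,s_i$ $(1\le i\le K)$ be positive integers. Put $u_0=1$ and $u_i=u_{i-1}s_i/q_i$, and suppose that all $u_i\ge1$. Let $D$ be the denominator of $u_K$, and let $0\le z\le D$ be an integer. There is a block with $K$ buyers and surplus $4z/D$, whose total money is a multiple of 4 and whose reference prices are at most $4\max_i u_i$. Buyer $i$ has utilities $q_i$ and $s_i$ for goods $g_{i-1}$ and $g_i$. Her other goods are leaves, and we may choose either form:*

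*(A) at most one leaf, of utility less than $q_i$;*

*(B) fewer than $q_i$ leaves, each of utility $s_i$.*

*Proof.* Choose an integer $A_K$ with $A_Ku_K\equiv-z/D\pmod1$. For $i=K,\dots,1$, give buyer $i$ leaves such that the sum $\sigma_i$ of her utilities for $g_i$ and these leaves satisfies $\sigma_i\equiv A_is_i\pmod{q_i}$. This is possible in either form. Then put $A_{i-1}=(A_is_i-\sigma_i)/q_i$.

A good for which buyer $i$ has utility $s$ gets reference price $4su_{i-1}/q_i$. In particular $r_{g_i}=4u_i$. Together, $g_i$ and the new leaves of buyer $i$ have reference price

$$4\sigma_iu_{i-1}/q_i=4(A_iu_i-A_{i-1}u_{i-1}).$$

So all reference prices sum to $4+4(A_Ku_K-A_0)$. Adding $y=4z/D$ gives a multiple of 4.

We define $x^0$ and the money together. For $i=K,\dots,2$, buyer $i$ pays for her new leaves in full and pays the part of $r_{g_i}$ that is still unpaid. She also pays for $g_{i-1}$ the amount in $[1,2)$ that makes her total an integer. Buyer 1 does the same, except that she pays $4+y$ for $g_0$. Her total is an integer because the grand total is. Since $r_{g_i}\ge4$, every edge whose good is not a leaf carries at least 1. □

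Given $a<b<c$, we use two sequences in Lemma 5. In the *first*, $q_i=b$ and $s_i\in\{a,c\}$. In the *second*, $s_i=b$ and $q_i\in\{a,c\}$. In either case the two possible ratios $s_i/q_i$ lie on opposite sides of 1 and differ by the factor $c/a$. At each step we take the one that keeps $u_i\in[1,c/a)$. Let $D$ and $D'$ be the denominators of $u_K$ in the two sequences.

**Lemma 6.** *For $(a,b,c)=(U-2,U-1,U)$ with $U\ge3$, all $u_i$ are less than 3, $D=(U-1)^K$, and $\mathrm{lcm}(D,D')\ge(U-1)^{2K}/3$. For a triple attaining $\beta(S)$, we have $D=\Theta(\beta^K)$ and $\mathrm{lcm}(D,D')=\Theta(\beta^{2K})$.*

*Proof.* In the former case $c/a\le3$ and $b$ is coprime to $ac$. So $D=b^K$, while $D'$ is coprime to $b$ and exceeds $b^K/3$.

In the latter case, suppose that $a$ is used $K_1$ times. Then $u_K=(c/a)^{\pm(\theta K-K_1)}$, so $|K_1-\theta K|<1$. Put $\delta_\pi=\ell_\pi(b)-\theta\ell_\pi(a)-(1-\theta)\ell_\pi(c)$. Then $\ell_\pi(u_K)$ equals $-K\delta_\pi+O(1)$ in the first sequence and $K\delta_\pi+O(1)$ in the second. The $\delta_\pi$ sum to 0, and the positive ones sum to $\ln\beta$. Both estimates follow. □

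### 2.5 From a block to a market that hides an edge

Take a block with surplus $y>0$, set of goods $G_0$ and total money $E_0$. Add a good $g$. Give the buyer of $g_0$ an uncapped edge to $g$, called the *link*, with the same utility as she has for $g_0$.

Let $e^*$ be the least number of the form $3\cdot2^s$ that exceeds $8E_0+5$. Add four buyers with money $e^*$. Each has an edge of cap 1 to $g$ and an uncapped edge to a private good of her own. These eight edges have one common utility, taken from those in the block. The new market has $e_{max}=e^*$ and $E=O(E_0)$.

**Lemma 7.** *This market hides the link down to $3y$. Moreover, Δ-optimal solutions exist for all scaling values with $3y<\Delta\le1/(3n)$.*

*Proof.* Consider an equilibrium, with $\Delta=0$, or a Δ-optimal solution. We begin with two observations.

First, the four capped edges are forced. Indeed, $\Delta\le E_0$, since for $\Delta>0$ the good $g_0$ receives a positive multiple of Δ from the block. Hence $p_g\le E_0+4(1+\Delta)\le5E_0+4$. Each private good has price at least $e^*-1-3\Delta>5E_0+4$. Its buyer spends money on it and strictly prefers $g$.

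Second, let $X=\{j\in G_0:p_j>r_j\}$. A block buyer spends only on her goods of highest bang-per-buck. If she spends on $X$, then all her goods in $G_0$ lie in $X$, and so $x^0$ puts all her money into $X$. Thus $p(X)$ is at most what $X$ receives under $x^0$. This is $r(X)+y$ if $g_0\in X$, and $r(X)$ otherwise. Consequently,

$$p_{g_0}\le4+y,\qquad\text{and}\qquad g_0\in X\ \text{ whenever }X\neq\emptyset.\tag{3}$$

Suppose that the link carries no money in some equilibrium. Then $p_g=4$ and $p(G_0)=r(G_0)+y$. So $X$ is nonempty, and (3) gives $p_{g_0}>p_g$. The only buyer of $g_0$ then spends nothing on it, a contradiction. Hence the link carries money in every equilibrium, and the equilibrium price of $g$ exceeds 4.

Now let $\Delta>3y$ be a scaling value. If $\Delta>1$, then $\Delta\ge3/2$. If $\Delta\le1$, then $1/\Delta$ is a multiple of $1/3$ but not an integer. In both cases every multiple of Δ that is at least 1 is at least $1+\Delta/3$. So every Δ-optimal solution has

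$$p_g\ge4(1+\Delta/3)-\Delta=4+\Delta/3>4+y\ge p_{g_0}.$$

The link is therefore undesirable, and $g$ is a component by itself. Its rounded price is 4, so the solution is not resolved.

For existence, assume also $\Delta\le1/(3n)$. Round the money of each block buyer down to a multiple of Δ, and let $\bar E$ be the total. Let $\lambda$ be the least number with

$$\sum_{j\in G_0}\Delta(\lfloor\lambda r_j/\Delta\rfloor+1)\ge\bar E.$$

Since $\bar E>n\Delta$, we have $\lambda>0$. By minimality, $\sum_j\Delta\lceil\lambda r_j/\Delta\rceil<\bar E$. So there are multiples $R_j\in[\lambda r_j,\lambda r_j+\Delta]$ of Δ that sum to $\bar E$, at least one of them equal to $\lambda r_j+\Delta$. It follows that

$$r(G_0)-n\Delta\le\lambda r(G_0)\le r(G_0)+y-\Delta,$$

and in particular $\lambda<1$.

Give the block the prices $\lambda r$. Let its buyers spend their rounded money, and let good $j$ receive $R_j$. These amounts differ from those of $x^0$ by at most $2n\Delta+y\le1$ in total. The amounts on the tree edges are thus nonnegative multiples of Δ.

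Each added buyer pays $\Delta\lceil1/\Delta\rceil$ for $g$ and the rest for her private good. Price these five goods at their receipts. Then $p_g\ge4>p_{g_0}$, and the solution is Δ-optimal. □

The caps serve to make *every* Δ-optimal solution fail. If the four buyers are replaced by one who has money 4 and wants only $g$, the market is linear. The same construction then gives *some* unresolved Δ-optimal solution for each $\Delta\in(y,1/(3n)]$ that divides 4.

### 2.6 Main theorems and proof

**Theorem 8.** *Consider markets with utilities at most $U\ge2$.*

*(a) If $\epsilon\le\Lambda^{-5}(U-1)^{-k}$, then every ε-approximate solution is resolved.*

*(b) For all $U\ge3$ and $k\ge16$, some market with $k$ buyers, between $k$ and $2k$ goods, and $E=O(k)$ hides an edge down to $12(U-1)^{4-k}$. It has an unresolved ε-approximate solution for $\epsilon=24(U-1)^{4-k}$.*

*(c) For all large $k$ and all $U\ge k^2$, some market with $k$ buyers, $k+2$ goods and $E=O(k^2)$ hides an edge down to $3(U/2)^{5-k}$.*

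*The implied constants are absolute.*

Thus, for $U\ge3$, the worst-case number of scaling phases until a resolved solution appears is $k\log_2(U-1)\pm O(\log\Lambda)$. This holds however the phases are implemented, and even if the rounding is tried after each of them.

**Theorem 9.** *Fix a finite set $S$ of positive integers, and consider markets with utilities in $S$.*

*(a) There is a constant $\gamma$ such that every ε-approximate solution with $\epsilon\le\Lambda^{-\gamma}\beta^{-k}$ is resolved.*

*(b) If $\beta>1$, then for all large $k$ some market with $k$ buyers, between $k$ and $O(k)$ goods, and $E=O(k)$ hides an edge down to $O(\beta^{-k})$. It has an unresolved ε-approximate solution with $\epsilon=O(\beta^{-k})$.*

**Theorem 10.** *(a) Every equilibrium price has denominator at most $\Lambda(U-1)^k$.*

*(b) For all $U\ge3$ and $k\ge1$, there are two linear markets, each with $k$ buyers, $O(k)$ goods, $O(k)$ money and utilities at most $U$, in which the equilibrium prices of a good differ by a positive amount at most $3(U-1)^{-2k}$.*

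*For utilities in a fixed set $S$, (a) holds with $\Lambda^{O(1)}\beta^k$. If $\beta>1$, then (b) holds with $O(\beta^{-2k})$.*

By (a), an approximation with error below $\frac12\Lambda^{-2}(U-1)^{-2k}$ determines a price. By (b), the exponent $2k$ is necessary for every rule that sees only this approximation and bounds on the size parameters.

We prove the upper bounds, the lower bounds on ε, and Theorem 10(b) in turn.

*Proof of the upper bounds.* In Theorem 8(a) we have $\Delta<\epsilon E\le1/(4n)$ and $(m+n)\Delta<n^2E\epsilon\le\Lambda^2\epsilon$. Distinct components satisfy $k_C+k_{C'}\le k$. So (2) and Lemma 2 give $W\le\Lambda^2(U-1)^k$, and Lemma 4 applies. Theorem 9(a) follows in the same way from Lemma 3. In an equilibrium $p=\hat p$, so (2) and the same two lemmas give Theorem 10(a). □

*Proof of the lower bounds on ε.* For Theorem 8(b), apply Lemma 5 in form (A), with $K=k-4$, $z=1$ and the first sequence for $(U-2,U-1,U)$. By Lemma 6 the surplus is $y=4(U-1)^{4-k}$. The block has between $K+1$ and $2K+1$ goods, each of reference price at most 12. Lemma 7 gives the market.

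For $k\ge16$ we have $6y\le1/(9k)\le1/(3n)$. Hence a Δ-optimal solution exists for the scaling value in $(3y,6y]$. It is unresolved, and it is $6y$-approximate because $p(G)>1$.

For Theorem 9(b), do the same with form (B) and a triple attaining $\beta$.

For Theorem 8(c) we use another block. Put $K=k-5$ and $P=2K+1$. For large $k$ we have $P\le U/2$, and the prime number theorem provides distinct primes $q_1,\dots,q_K$ in $(U/2,U]$. Let $D$ be their product. By the Chinese remainder theorem, choose $1\le d_i\le q_i$ with

$$\sum_iPd_i/q_i\equiv-1/D\pmod1.$$

Take a central good of reference price $P$. Buyer $i$ has utility $q_i$ for it, and utility $d_i$ for a leaf of reference price $Pd_i/q_i$. She pays for the leaf in full, and pays for the central good the amount in $[1,2)$ that makes her total an integer.

One more buyer has utility $P$ for the central good and 4 for $g_0$. She pays the rest of the central good, which exceeds 1, and pays $4+1/D$ for $g_0$. Her total is an integer because the grand total is. This is a block with money $O(K^2)$ and surplus $1/D<(U/2)^{-K}$. Lemma 7 gives the market. □

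*Proof of Theorem 10(b).* Take both sequences of Lemma 6 with $K=k$, and let $M=\mathrm{lcm}(D,D')$. Choose integers with $z/D-z'/D'=1/M$. After shifting both fractions by the same integer, we may assume $0<z\le D$, and then $0\le z'<D'$. Lemma 5 gives two blocks with surpluses $4z/D$ and $4z'/D'$. We use form (A) for utilities at most $U$, and form (B) for a fixed set $S$.

In each block, give buyer 1 further leaves that are copies of $g_0$, and add 4 to her money for each copy. With $O(k)$ copies we can arrange two things. Both blocks have the same total money $4N$, where $N\ge6$. In each block the original goods make up at most a quarter of the total reference price.

In the block with surplus $y$, multiply all reference prices by $4N/(4N-y)$. The prices now sum to the total money. For an edge whose good is not a leaf, the side away from $g_0$ contains only original goods. The amount on that edge therefore changes by at most $y/4\le1$ and stays nonnegative. So these are the equilibrium prices.

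The two prices of $g_0$ are $4N/(N-z/D)$ and $4N/(N-z'/D')$. Their difference is positive and at most $4N/((N-1)^2M)\le1/M$. Lemma 6 completes the proof. □

## 3. Conclusion and Open Problems

We have determined, up to a polynomial factor, the value of ε at which the usual rounding turns the approximate solutions of [1] into an equilibrium. The proofs of Lemmas 1–4 also allow parallel edges. So Theorems 8(a) and 9(a) extend to the utilities with several pieces described at the end of [1], if each piece is treated as an edge and ε is divided by the number of pieces.

One question is the bound in terms of $n$ alone. Suppose that $E$ is polynomial in $n$. For $U\ge n^2$, Theorem 8 shows that the worst-case number of phases is $(\frac12+o(1))\,n\log_2U$. For fixed $U\ge3$, it only places the coefficient of $n\log_2(U-1)$ between $1/3$ and $1/2$, because Lemma 5 may use an extra good for each buyer. We do not know the right coefficient, even for $U=3$.

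A second question is how the best exponent $\gamma$ in Theorem 9 depends on $S$. For $S=\{1,\dots,U\}$ it is bounded by an absolute constant.
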